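\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbf{E}}

\title{A convex approach for estimation of isoform expression under arbitrary fragment end bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimates of isoform expression from RNA-Seq are distorted by biases in the sampling of reads. Existing corrections assume that the biases follow a fitted model, are sparse or random, or are shared by several samples. This paper shows that none of these assumptions is needed for biases that act at the two ends of a fragment. We give every read its own unknown bias and prove that, between two constitutive stretches of a gene, a single library still determines everything about splicing that an unbiased library determines. The fragments used must be determined by their reads, and their lengths must have a known distribution with standard deviation $\sigma>0$. For a region of length $L$, information is reduced by a factor of at most $1+L^2/\sigma^2$, whatever the gene structure and abundances, and this factor is asymptotically sharp. We construct an estimator from a convex program in which the biases cancel, and bound its risk at every sequencing depth. For regular length distributions and segments that are not very short, a minimax lower bound matches the worst case up to logarithms.
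\end{abstract}

\section{Introduction}

Most human genes are spliced in more than one way, and the proportions of the resulting isoforms vary between tissues \citep{Wang2008}. RNA-Seq measures these proportions indirectly. Transcripts are broken into fragments, the ends of the fragments are sequenced, and the counts are fitted by a model that is linear in the abundances \citep{Jiang2009,Salzman2011}. When the sampling rates are known, the log-likelihood is concave and identifiability is a rank condition \citep{Hiller2009}.

In practice the rates are not known, because priming, ligation and mapping favor some reads over others \citep{Hansen2010,Li2010}. A standard description multiplies the rate of a fragment by one weight for its $5'$ end and another for its $3'$ end \citep{Roberts2011,Pachter2011}. Since a favored exon resembles a frequently included one, the weights are usually tied to a fitted model of sequence or relative position \citep{Roberts2011,Rossell2014}.

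\citet{JS2013} argued that the biases are too complex to be modeled completely. They gave each read type a free bias parameter, observed that this destroys identifiability, and imposed an L1 penalty. They proved consistency for one isoform with nonnegative log biases. Later methods treat the bias as overdispersion with outliers \citep{Li2014}, or learn it from samples that share it \citep{Deng2020}, as in blind calibration \citep{LLB2016}. To our knowledge, no earlier result covers a single sample in which every read has an unknown systematic bias.

This paper treats that case, leaving both end weights completely unspecified. Our main theorem states that no choice of weights can bring two splicing patterns closer, in symmetrized Kullback--Leibler divergence, than $\sigma^2/(\sigma^2+L^2)$ times their divergence without bias. The reason is that long and short fragments carry the same end biases, while long fragments carry strictly more information about splicing. The contrast between them is free of bias. It also gives a convex criterion that contains no bias parameters and whose minimizer has nearly optimal risk. We show by example that the assumptions on fragment length and transcript ends cannot be dropped.

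\section{A convex approach}

\subsection{The Model}

We use the insert length model of \citet{Salzman2011}, written in terms of paths. Let $G$ be the directed acyclic graph whose vertices are the possible mapped reads of a gene, with an edge from $u$ to $v$ when $v$ is obtained by shifting $u$ one base along some isoform. The $I$ isoforms are paths $\pi_1,\ldots,\pi_I$ in $G$, and their relative abundances form a probability vector $\theta$. Let $L$ be the largest number of vertices on a path in $G$.

A \emph{fragment type} is a subpath $w$ of an isoform. Its first and last vertices $w^-$ and $w^+$ are its two reads. Its length $|w|$ is its number of vertices, which differs from the insert length by a constant. Lengths have a known distribution $q$ with mean $\bar l$, variance $\sigma^2$ and largest value $\ell$, and every isoform has at least $\ell$ vertices. Write
$$P_\theta(w)=\sum_{i:\,w\subset\pi_i}\theta_i,\qquad \nu_w=Nq(|w|)P_\theta(w),$$
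so that $\nu$ is the vector of expected counts in an unbiased library of depth $N$. We assume that the counts are independent, with
\begin{equation}\label{model}
n_w\sim\text{Poisson}(\mu_w),\qquad \mu_w=\alpha(w^-)\gamma(w^+)\,\nu_w,
\end{equation}
where $\alpha$ and $\gamma$ are arbitrary unknown positive functions on the reads. In the notation of \citet{JS2013}, the bias parameter of $w$ is $b_w=\ln\alpha(w^-)+\ln\gamma(w^+)$, and all of these parameters may be nonzero.

A constant can be moved between $N$ and $\alpha$. We call the biases \emph{normalized} if $\alpha(w^-)\gamma(w^+)\geq1$ whenever $q(|w|)>0$. This holds when $N$ is taken to be the depth at which the least favored fragment is sampled.

A paired-end experiment reports only $(w^-,w^+)$. Call a length \emph{resolved} if no type of that length has the same two reads as another type whose length is in the support of $q$. A length at which the two reads overlap is resolved in every gene. Except in Corollary~\ref{ident} and Example~\ref{gap}, we assume that all lengths in the support are resolved. This can be arranged by discarding the other fragments, which conditions $q$ and reduces $N$.

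We say that $\theta$ and $\theta'$ have the \emph{same end usage} if they give the same distribution to the first $\ell$ vertices of a transcript, and likewise to the last $\ell$ vertices. The gene is \emph{anchored} if all isoforms share their first $\ell$ vertices and their last $\ell$ vertices. In that case all $\theta$ have the same end usage. The region spanned by two constitutive stretches of $\ell$ vertices in any gene is an anchored gene. No restriction is placed on the splicing between these stretches.

\subsection{Optimization}\label{opt}

The likelihood of (\ref{model}) has two nuisance parameters for each read. We replace it with a criterion from which they cancel. In this section the gene is anchored, and there are integers $D\geq1$ and $l_0\geq3D$ and a number $\kappa>0$ such that
\begin{equation}\label{spread}
q(l)\geq\kappa/D\quad\text{for } l_0-3D<l\leq l_0+3D.
\end{equation}
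Thus $D$ measures the spread of the lengths. For example, the uniform distribution on $6D$ consecutive lengths has $\kappa=1/6$ and $\sigma^2\leq3D^2$. Define a contrast between long and short fragments by $\varepsilon_l=1$ for $l_0<l\leq l_0+D$, $\varepsilon_l=-1$ for $l_0-D<l\leq l_0$, and $\varepsilon_l=0$ otherwise.

We first collapse the data. Partition the vertices into paths of at most $D$ vertices, called \emph{blocks}, such that an isoform that meets a block contains it. A \emph{category} is the set of all fragment types that run through a given sequence of blocks. Let $C_1,\ldots,C_J$ be the categories that contain a type with $\varepsilon_{|w|}\neq0$.

The first and last blocks $U_j$ and $V_j$ of $C_j$ are distinct, and $C_j$ has exactly one type for each pair in $U_j\times V_j$. These types lie in the same isoforms. Their lengths differ by less than $2D$, so they all fall in the range (\ref{spread}). Put
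$$X_j=\sum_{w\in C_j}\frac{\kappa\,n_w}{Dq(|w|)},\qquad
x_j(\theta)=\frac{N\kappa}{D}\sum_{w\in C_j}P_\theta(w),\qquad
\bar\varepsilon_j=\frac1{|C_j|}\sum_{w\in C_j}\varepsilon_{|w|}.$$
Then $x_j(\theta)=\sum_i\theta_ia_{ij}$ for a known $I\times J$ matrix $A$, and
\begin{equation}\label{collapse}
\E X_j=\beta_jx_j(\theta),\qquad\beta_j=\bar\alpha(U_j)\bar\gamma(V_j),
\end{equation}
where $\bar\alpha$ and $\bar\gamma$ are averages over a block. Collapsing therefore preserves the product form of the bias exactly. For positive numbers $Y_1,\ldots,Y_J$, let
\begin{equation}\label{criterion}
\Phi(\theta)=\sum_{j=1}^J\bar\varepsilon_j\,x_j(\theta)\ln\frac{x_j(\theta)}{Y_j},
\end{equation}
with $0\ln0=0$. The terms with $\bar\varepsilon_j<0$ are concave, but the other terms outweigh them.

\begin{proposition}\label{convex}
The function $\Phi$ is convex on the simplex. If $Y_j=\E X_j>0$ for all $j$, then the true $\theta$ minimizes $\Phi$, whatever the biases.
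\end{proposition}

\begin{algorithm}\label{alg}
Set $\tau=10\ln\{J(2+NL)\}$ and $Y_j=X_j+\tau$. Let $\hat\theta$ minimize $\Phi$ over the simplex subject to $x_j(\theta)\leq2Y_j$ for all $j$. If there is no feasible point, let $\hat\theta$ be any probability vector.
\end{algorithm}

This is a convex program in $I$ variables with linear constraints. It uses $N$, which needs only to be a lower bound on the effective depth.

\subsection{Statistical Properties}

For two vectors of means, let
$$\Delta(\mu,\mu')=\sum_w(\mu'_w-\mu_w)\ln(\mu'_w/\mu_w).$$
A term is $0$ if both means vanish and $\infty$ if only one does. This is the sum of the two Kullback--Leibler divergences between the distributions of the counts. Our main result holds for every gene and every $q$, without condition (\ref{spread}).

\begin{theorem}\label{main}
Let $\theta$ and $\theta'$ have the same end usage and unbiased means $\nu$ and $\nu'$. Let $\mu$ and $\mu'$ be their means under any normalized biases $(\alpha,\gamma)$ and $(\alpha',\gamma')$. Then
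\begin{equation}\label{ineq}
\Delta(\mu,\mu')\geq\frac{\sigma^2}{\sigma^2+L^2}\,\Delta(\nu,\nu').
\end{equation}
If $\theta$ and $\theta'$ also have the same mean transcript length, then $(\ref{ineq})$ remains true when each bias includes a third arbitrary factor depending on $|w|$, with the product of the three factors at least one.
\end{theorem}

Take an anchored gene with all $\theta_i>0$, and let $(\theta',\alpha',\gamma')$ approach $(\theta,\alpha,\gamma)$. The theorem then shows that the Fisher information for $\theta$, with the biases as nuisance parameters, is at least $\sigma^2/(\sigma^2+L^2)$ times that of an unbiased library of depth $N$, in every direction. Because the inequality is global, it also settles identifiability.

\begin{corollary}\label{ident}
Suppose that all lengths are resolved and $\sigma>0$, or that the two shortest lengths in the support of $q$ are consecutive and resolved. If $\theta$ and $\theta'$ have the same end usage and, under some two sets of biases, give the same distribution of read pairs, then they give the same distribution without bias.
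\end{corollary}

In an anchored gene, $\theta$ is therefore identifiable with unknown biases exactly when it is identifiable with known ones. The corollary does not require a correct annotation, since $\theta$ and $\theta'$ may be supported on different isoforms. If an unannotated splice variant can be detected without bias, then end bias can neither hide it nor imitate it.

The next result shows that the hypotheses and the constant are needed. Say that $\theta$ has \emph{product form} if the isoforms are all the paths from a source of $G$ to a sink, and
$\theta_i\propto\omega(\pi_i^-)\,\omega(\pi_i^+)\prod_{e\in\pi_i}\omega(e)$
for positive weights $\omega$ on sources, sinks and edges. This describes independent splicing decisions.

\begin{proposition}\label{sharp}
(a) If $\theta$ has product form, any change in the source and sink weights can be offset by a change of biases that leaves $\mu$ fixed.

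(b) If $\theta$ has product form and $\theta'_i\propto\theta_ie^{t|\pi_i|}$, then for any $(\alpha,\gamma)$ there are $(\alpha',\gamma')$ such that $\mu'_w=\mu_we^{t(|w|-\bar l)}$. Hence $\theta$ and $\theta'$ cannot be distinguished if $\sigma=0$, or if an unknown length bias is allowed.

(c) For every $q$ with $\sigma>0$ and every $\delta>0$, inequality $(\ref{ineq})$ fails for some anchored gene with two isoforms if its right side is multiplied by $1+\delta$.
\end{proposition}

We now turn to estimation at a finite depth. Since $\theta$ need not be identifiable even without bias, we use the Hellinger loss between unbiased libraries with fragment length $l_0$,
$$H(\hat\theta,\theta)=N\sum_{|w|=l_0}\Big\{\sqrt{P_{\hat\theta}(w)}-\sqrt{P_\theta(w)}\Big\}^2\leq2NL.$$
If fragments of length $l_0$ identify $\theta$ without bias, then $H$ is at least a gene-dependent constant times $N\|\hat\theta-\theta\|^2$.

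\begin{theorem}\label{upper}
In the setting of Section~\ref{opt}, suppose that $\beta_j\geq1$ for all $j$ and that $\alpha(w^-)\gamma(w^+)\leq B$ whenever $q(|w|)>0$. Let $d\leq I$ be the rank of $A$, and let $T=\ln\{BJL(2+N)/\kappa\}$. There is an absolute constant $C$ such that, for every $\theta$ and every $N>0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{risk}
\E H(\hat\theta,\theta)\leq\frac C\kappa\left(d\,\frac{L^2}{D^2}+J\,\frac LD\,T^2\right).
\end{equation}
The second term can be omitted if $x_j(\theta)\geq J\tau^2$ for all $j$. If every block has at least $D/2$ vertices, then $J\leq16IL/D$, and the risk is $O(\kappa^{-1}T^2IL^2/D^2)$.
\end{theorem}

Only block averages of the bias are bounded below, so individual reads may be almost unobservable. The number of bias parameters does not enter the bound, and the algorithm does not use $B$.

\begin{theorem}\label{lower}
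Let $I$ be even and $\sigma>0$. Consider the gene with $I$ mutually exclusive arms of $m\geq4\ell$ vertices between two anchors of $\ell$ vertices. There is an absolute constant $c>0$ such that, for every $N>0$, every $l_0\leq\ell$ and every estimator,
$$\sup\E H(\hat\theta,\theta)\geq c\min\left(I\,\frac{L^2}{\sigma^2},\,NL\right).$$
The supremum is over $\theta$ with all $\theta_i\geq1/(2I)$ and over biases with $1\leq\alpha(w^-)\gamma(w^+)\leq16$. If the library is known to be unbiased, some estimator has risk at most $8I$ for all $\theta$.
\end{theorem}

Suppose that $\kappa$ and $D/\sigma$ are bounded below and that blocks have at least $D/2$ vertices. Then the two theorems, with the trivial bound $2NL$, determine the worst-case risk over genes up to the factor $T^2$. On the parameter set of Theorem~\ref{lower} they agree up to a constant once $N$ is large.

\section{Examples}

The following examples are exact calculations.

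\begin{example}
An anchored gene has two isoforms that differ by one exon, and $q$ gives positive probability to $l$ and $l+1$.
\end{example}

Here the cancellation can be seen directly. For each isoform define
$$\rho_i=\prod_{w\subset\pi_i,\,|w|=l+1}\frac{\mu_w}{q(l+1)}\Bigg/\prod_{w\subset\pi_i,\,|w|=l}\frac{\mu_w}{q(l)}.$$
All biases cancel except one value of $\alpha$ and one of $\gamma$. These belong to the anchors and are common to both isoforms. Among the types specific to isoform $i$, there is one more of length $l+1$ than of length $l$. Hence $\rho_1/\rho_2=\theta_1/\theta_2$ for all biases.

\begin{example}
In the same gene, the exon has $1000$ bases and all fragment lengths are within $50$ of their mean.
\end{example}

Apply Proposition~\ref{sharp}(b) with $t=(\ln2)/1000$. The inclusion odds under $\theta'$ are twice those under $\theta$. Yet for suitable biases, every mean under $\theta'$ is within $4\%$ of the unbiased mean under $\theta$. A large error can thus occur without any conspicuous outlier. Its only trace is a slight tilt of the length distribution, which is what the contrast $\varepsilon$ measures.

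\begin{example}
A transcript covers positions $1,\ldots,L$, and an unannotated transcript with $z$ times its abundance covers only $a,\ldots,b$, where $b-a\geq\ell$.
\end{example}

The second transcript is imitated exactly by taking $\alpha=1+z$ from $a$ onward, $\gamma=1/(1+z)$ after $b$, and both equal to one elsewhere. \citet{JS2013} found a central excess of reads in MED15 and asked whether it reflects bias or a missing isoform. Under (\ref{model}), such a question can be undecidable when the missing isoform has its own ends, in contrast to the splice variants covered by Corollary~\ref{ident}.

\begin{example}\label{gap}
Two mutually exclusive arms have the same number of vertices, which is smaller than every fragment length, and only read pairs are observed.
\end{example}

No pair has both reads in an arm, and pairs that span the arms have means that do not depend on $\theta$. Multiplying $\alpha$ and $\gamma$ on arm $i$ by $\theta_i/\theta'_i$ makes any positive $\theta'$ imitate any positive $\theta$. Some condition on resolved lengths is therefore necessary.

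\section{Discussion}

The results bear on the design of experiments. Without bias, a library with a single insert length is adequate. With unknown end bias it is not, and the worst-case depth requirement is proportional to $1/\sigma^2$ for small $\sigma$. For $L=600$, the factor $1+L^2/\sigma^2$ is $901$ at $\sigma=20$, $101$ at $\sigma=60$ and $10$ at $\sigma=200$. Robustness to bias therefore favors a wide and accurately measured range of lengths, with reads long enough to resolve them. It also favors analyzing each spliced region between its nearest anchors.

The model has limits. By Proposition~\ref{sharp}(b), $q$ cannot be learned entirely from the gene being analyzed, although Theorem~\ref{main} shows that only the mean transcript length is at stake. Biases that depend on the interior of a fragment, such as GC effects \citep{Love2016}, are not covered. Neither are biases that depend on the isoform beyond the two reads. We have not tested the estimator on sequencing data, and we do not know whether $T^2$ can be removed from (\ref{risk}).

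Several ingredients have precedents. Product biases are removed from Hi-C data by matrix balancing \citep{Imakaev2012}, where the true margins are assumed equal; here the margins are unknown. Writing the divergence of Markov approximations as a difference of block divergences is classical \citep{Gray2011}. The signed entropies in (\ref{criterion}) resemble the Bethe free energy \citep{Yedidia2005}, and Proposition~\ref{sharp}(a) and (b) use Doob's transform. The additional facts needed here are that this difference is unaffected by end bias and that it controls a fixed fraction of the whole divergence.

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\section*{Appendix}

Let $\theta$ and $\theta'$ have the same end usage, and write $P=P_\theta$, $P'=P_{\theta'}$ and $h=P'-P$. For $|w|\leq\ell$, let $s^-(w)$ and $s^+(w)$ be the total abundances of the isoforms that begin with $w$ and that end with $w$. These are the same for $\theta$ and $\theta'$. An isoform containing $w$ either ends there or continues, and similarly on the left, so
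\begin{equation}\label{flow}
P(w)=s^+(w)+\sum_vP(wv)=s^-(w)+\sum_uP(uw).
\end{equation}

\begin{lemma}\label{cancel}
For any functions $f$ and $g$ on the vertices and any $1\leq l\leq\ell$,
$$\sum_{|w|=l}h(w)\{f(w^-)+g(w^+)\}=\sum_uh(u)\{f(u)+g(u)\}.$$
\end{lemma}

\begin{proof}
Subtracting (\ref{flow}) from its version for $P'$ gives $h(w)=\sum_vh(wv)=\sum_uh(uw)$ for $|w|<\ell$. By induction, the sum of $h$ over the types of length $l$ that start at $u$ is $h(u)$. The same holds for the types that end at $u$.
\end{proof}

Let $k(x,y)=x\ln(x/y)-x+y$. This function is convex and homogeneous of degree one, hence subadditive, and it satisfies $k(x,y)\geq(\sqrt x-\sqrt y)^2$. Put $K_l=\sum_{|w|=l}k(P'(w),P(w))$.

\begin{lemma}\label{growth}
If $l<\ell$ and $K_{l+1}<\infty$, then $K_l\leq(1-1/L)K_{l+1}\leq e^{-1/L}K_{l+1}$.
\end{lemma}

\begin{proof}
Generate a random path as follows. Start with a type $w$ of length $l$ with probability $s^-(w)$. Whenever the last $l$ vertices form $w$, append $v$ with probability $P(wv)/P(w)$, or stop with probability $s^+(w)/P(w)$. These probabilities sum to one by (\ref{flow}), and the process stops because $G$ is acyclic. Its law is given on its support by
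\begin{equation}\label{markov}
Q(\pi)=s^-(w_{\rm first})\,s^+(w_{\rm last})\,
\frac{\prod_{w\subset\pi,\,|w|=l+1}P(w)}{\prod_{w\subset\pi,\,|w|=l}P(w)},
\end{equation}
where $w_{\rm first}$ and $w_{\rm last}$ consist of the first and last $l$ vertices of $\pi$.

The random path contains a type $w$ of length $l$ or $l+1$ with probability $P(w)$. To see this, use induction on $w^-$ in a topological order. If $|w|=l$, the probability is $s^-(w)+\sum_uP(uw)=P(w)$. The probability for $wv$ is then $P(wv)$ by construction.

Define $Q'$ from $P'$ in the same way. Since $K_{l+1}<\infty$, $P'(w)>0$ implies $P(w)>0$ at length $l+1$. This also holds at length $l$, because a subpath of length $l$ can be extended within its isoform. Thus $Q'\ll Q$. The factors $s^\pm$ in (\ref{markov}) are common to $Q$ and $Q'$, so
\begin{align*}
\sum_\pi k(Q'(\pi),Q(\pi))
&=\sum_{|w|=l+1}P'(w)\ln\frac{P'(w)}{P(w)}-\sum_{|w|=l}P'(w)\ln\frac{P'(w)}{P(w)}\\
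&=K_{l+1}-K_l.
\end{align*}
The last step uses that $\sum_{|w|=l}h(w)$ does not depend on $l$, by Lemma~\ref{cancel}. For $|w|=l+1$, subadditivity gives $k(P'(w),P(w))\leq\sum_{\pi\supset w}k(Q'(\pi),Q(\pi))$. A path contains at most $L$ such types. Summing over $w$ gives $K_{l+1}\leq L(K_{l+1}-K_l)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{convex}]
Suppose that $x_j=x_j(\theta)>0$ for all $j$. For any $\theta'$, put $x'_j=x_j(\theta')$ and $h_j=x'_j-x_j$. Then
$$\Phi(\theta')-\Phi(\theta)=\sum_j\bar\varepsilon_j\{k(x'_j,x_j)+h_j+h_j\ln(x_j/Y_j)\}.$$
Since $P$ and $P'$ are constant on each category,
$\sum_j\bar\varepsilon_jk(x'_j,x_j)=(N\kappa/D)\sum_l\varepsilon_lK_l$.
Likewise, for functions $f$ and $g$ that are constant on blocks,
$$\sum_j\bar\varepsilon_jh_j\{f(U_j)+g(V_j)\}
=\frac{N\kappa}D\sum_l\varepsilon_l\sum_{|w|=l}h(w)\{f(w^-)+g(w^+)\}=0,$$
by Lemma~\ref{cancel} and $\sum_l\varepsilon_l=0$. In particular $\sum_j\bar\varepsilon_jh_j=\sum_j\bar\varepsilon_jh_j\ln\beta_j=0$. Define
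$$S=\frac{N\kappa}D\sum_{l_0<l\leq l_0+D}K_l.$$
Lemma~\ref{growth} gives $K_{l-D}\leq e^{-D/L}K_l$ for the lengths in this sum, and $1-e^{-D/L}\geq D/(2L)$. Therefore
\begin{equation}\label{basic}
\Phi(\theta')-\Phi(\theta)\geq\frac D{2L}S-\sum_j\bar\varepsilon_jh_j\ln\frac{Y_j}{\beta_jx_j}.
\end{equation}
Here $S\geq0$ and the last sum is linear in $\theta'-\theta$. The continuous function $\Phi$ thus has a supporting affine function at every interior point of the simplex, so it is convex. If $Y_j=\E X_j$, the last sum vanishes by (\ref{collapse}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume that $\Delta(\mu,\mu')<\infty$. Then $P$ and $P'$ have the same zeros at all lengths in the support of $q$, including $\ell$. Types at which both vanish are omitted below. Let
$$\Delta_l=\sum_{|w|=l}h(w)\ln\frac{P'(w)}{P(w)},$$
which is $K_l$ plus its version with $\theta$ and $\theta'$ exchanged. By Lemma~\ref{growth}, these numbers are finite and
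\begin{equation}\label{slope}
\Delta_l\leq e^{-1/L}\Delta_{l+1}\qquad(l<\ell).
\end{equation}
In this proof, $\E$ denotes the average over $l\sim q$, so that $\Delta(\nu,\nu')=N\E\Delta_l$.

Put $z_w=\ln(\mu'_w/\mu_w)$. It equals $\ln\{P'(w)/P(w)\}$ plus a function of $w^-$ plus a function of $w^+$. By Lemma~\ref{cancel}, there is a number $b$ such that
\begin{equation}\label{shift}
\sum_{|w|=l}h(w)z_w=\Delta_l-b\quad\text{whenever }q(l)>0.
\end{equation}
A length bias adds to the left side a multiple of $\sum_{|w|=l}h(w)=\sum_uh(u)$. This is the difference between the mean transcript lengths, so (\ref{shift}) also holds under the second set of hypotheses.

Let $\Lambda(x,y)=\int_0^1x^ty^{1-t}\,dt$ be the logarithmic mean. It is increasing and homogeneous of degree one, and $\Lambda(x,y)\ln(x/y)=x-y$. Write $\Lambda_w=\Lambda(P'(w),P(w))$. Since the biases are normalized,
$$\Delta(\mu,\mu')=\sum_w\Lambda(\mu'_w,\mu_w)z_w^2\geq N\,\E\sum_{|w|=l}\Lambda_wz_w^2.$$
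Also $\Delta_l=\sum_{|w|=l}h(w)^2/\Lambda_w$. The Cauchy--Schwarz inequality applied to (\ref{shift}) gives
$$(\Delta_l-b)^2\leq\Delta_l\sum_{|w|=l}\Lambda_wz_w^2.$$
If $\Delta_l=0$ for some $l$ in the support of $q$, then $b=0$, and hence $\Delta(\mu,\mu')\geq N\E\Delta_l$. Otherwise, minimizing over $b$,
$$\frac{\Delta(\mu,\mu')}N\geq\E\frac{(\Delta_l-b)^2}{\Delta_l}\geq\E\Delta_l-\frac1{\E\Delta_l^{-1}}.$$
Let $l'$ be an independent copy of $l$. By symmetry and (\ref{slope}),
$$\E\Delta_l\;\E\Delta_l^{-1}=\E\cosh(\ln\Delta_l-\ln\Delta_{l'})
\geq1+\frac{\E(l-l')^2}{2L^2}=1+\frac{\sigma^2}{L^2}.$$
The last two displays give (\ref{ineq}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{ident}]
Reduce $N$ and rescale both sets of biases so that they are normalized. In the first case, Theorem~\ref{main} gives $\nu=\nu'$.

In the second case, let the two shortest lengths be $l$ and $l+1$, and apply the theorem with $q$ conditioned on them. Then $P=P'$ at these lengths. With $f=\alpha'/\alpha$ and $g=\gamma'/\gamma$, it follows that $f(w^-)g(w^+)=1$ for every type of either length with $P(w)>0$. Consider an isoform $u_1,\ldots,u_m$ that is expressed under $\theta$. Alternating between the two lengths shows that $f$ is constant on $u_1,\ldots,u_{m-l+1}$ and that $g$ is its reciprocal on $u_l,\ldots,u_m$. Every read pair with positive mean thus has the same bias under both parameters, and hence the same unbiased mean. A pair with mean zero has unbiased mean zero under both.
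\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
Summing separately over the parts of an isoform before and after $w$ gives
$$P_\theta(w)=F^-(w^-)F^+(w^+)\prod_{e\in w}\omega(e)$$
for positive functions $F^\pm$ that depend continuously on the weights. A change in the source and sink weights alters only $F^\pm$, and this can be absorbed in $\alpha$ and $\gamma$. This proves (a).

Multiplying all edge weights by $e^t$ produces the $\theta'$ of (b). It alters $F^\pm$ and contributes the factor $e^{t(|w|-1)}$. Absorbing the change in $F^\pm$ and the constant $e^{t(\bar l-1)}$ in the biases proves (b).

For (c), take anchors of $\ell$ vertices and two arms of $m+m_0$ and $m_0$ vertices, with $m_0$ fixed. Then $L=m+m_0+2\ell$. Apply (b) with $\theta=(p,1-p)$ and $\alpha=\gamma=1$. As $t\to0$, both sets of biases can be normalized by a common factor that tends to one. Since $\sum_{|w|=l}P_\theta(w)\leq pm+m_0+2\ell$,
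$$\limsup_{t\to0}t^{-2}\Delta(\mu,\mu')\leq N\sigma^2(pm+m_0+2\ell).$$
We have $\theta'_1-p\sim tmp(1-p)$, so the types inside the long arm give
$$\liminf_{t\to0}t^{-2}\Delta(\nu,\nu')\geq N(m-\ell)m^2p(1-p)^2.$$
The ratio of these bounds, multiplied by $1+L^2/\sigma^2$, tends to $(1-p)^{-2}$ as $m\to\infty$. This is less than $1+\delta$ for small $p$.
\end{proof}

\subsection*{Proof of the risk bounds}

\begin{proof}[Proof of Theorem~\ref{upper}]
Suppose first that $\lambda_j=\E X_j>0$ for all $j$. We use the notation of (\ref{basic}) with $\theta'=\hat\theta$. Since $K_l$ is nondecreasing for $l\leq l_0+D$,
\begin{equation}\label{compare}
\kappa H(\hat\theta,\theta)\leq N\kappa K_{l_0}\leq S,\qquad
\sum_j|\bar\varepsilon_j|\,k(x'_j,x_j)\leq\frac{N\kappa}D\sum_l|\varepsilon_l|K_l\leq2S.
\end{equation}

\emph{Step 1: a likely event.} The $X_j$ are independent. Each is a sum of independent Poisson variables with weights in $(0,1]$, so all its cumulants lie in $[0,\lambda_j]$. Bernstein's inequality gives
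$$\Pr(|X_j-\lambda_j|\geq y)\leq2\exp\{-y^2/(2\lambda_j+2y/3)\}.$$
Put $\xi_j=(X_j-\lambda_j)/(\lambda_j+\tau)$, and let $\Omega$ be the event that $|\xi_j|\leq1/2$ for all $j$. Taking $y=(\lambda_j+\tau)/2$ gives $\Pr(\Omega^c)\leq2Je^{-\tau/10}=2/(2+NL)$. As $H\leq2NL$, the complement of $\Omega$ contributes at most $4$ to the risk.

We have $Y_j=(\lambda_j+\tau)(1+\xi_j)$. On $\Omega$, therefore, $x_j\leq\lambda_j\leq2Y_j$, so the true $\theta$ is feasible. Also $x'_j\leq2Y_j\leq3(\lambda_j+\tau)$. It follows that
$$|h_j|\leq3(\lambda_j+\tau),\qquad
h_j^2\leq\Big(\sqrt{x'_j}+\sqrt{x_j}\Big)^2k(x'_j,x_j)\leq8(\lambda_j+\tau)k(x'_j,x_j).$$
By (\ref{compare}) and $|\bar\varepsilon_j|\leq1$, the vector $v$ with coordinates $v_j=\bar\varepsilon_jh_j/\sqrt{\lambda_j+\tau}$ satisfies $\|v\|\leq4\sqrt S$.

\emph{Step 2: the error on this event.} Write $\ln(Y_j/\lambda_j)=\xi_j+r_j$. On $\Omega$ we have $|r_j|\leq\bar r_j$, where $\bar r_j=\xi_j^2+\ln(1+\tau/\lambda_j)$. Since $\Phi(\hat\theta)\leq\Phi(\theta)$, inequality (\ref{basic}) gives
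\begin{equation}\label{split}
\frac D{2L}S\leq\sum_j\bar\varepsilon_jh_j\xi_j+\sum_j\bar\varepsilon_jh_jr_j.
\end{equation}
The vector $v$ lies in a nonrandom subspace of dimension at most $d$. Let $Z$ be the norm of the projection of $(\sqrt{\lambda_j+\tau}\,\xi_j)_j$ on that subspace. The coordinates of the latter vector are independent and centered, with variances at most one, so $\E Z^2\leq d$.

The first sum in (\ref{split}) is at most $4\sqrt S\,Z\leq DS/(4L)+16LZ^2/D$. The second is at most $W=3\sum_j(\lambda_j+\tau)\bar r_j$. Hence $S\leq64(L/D)^2Z^2+4(L/D)W$ on $\Omega$. Using $\lambda\ln(1+\tau/\lambda)\leq\tau$ to bound $\E W$, we obtain
\begin{equation}\label{positive}
\E H\leq4+\frac{64dL^2}{\kappa D^2}+\frac{12L}{\kappa D}\sum_j\{1+\tau+\tau\ln(1+\tau/\lambda_j)\}.
\end{equation}

\emph{Step 3: small and zero means.} Now let $\theta$ be arbitrary. We may assume that $NL\geq1$, since otherwise $H\leq2$. Choose one isoform containing each category, and let $\theta^0$ be the average of these $J$ point masses. Put
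$$\tilde\theta=(1-\delta)\theta+\delta\theta^0,\qquad\delta=B^{-1}(2+NL)^{-2}.$$
Under $\tilde\theta$ and the same biases, each $\lambda_j$ is at least $N\kappa\delta/(DJ)\geq\kappa\delta/(L^2J)$. Both $\tau$ and $\ln(1+\tau/\lambda_j)$ are then $O(T)$, so (\ref{positive}) gives (\ref{risk}) at $\tilde\theta$.

The total variation distance between the laws of the counts under $\theta$ and $\tilde\theta$ is at most the $L_1$ distance between their means, which is at most $2\delta NBL$. Also $H(\tilde\theta,\theta)\leq2\delta NL$, and $\sqrt H$ satisfies the triangle inequality. Therefore
$$\E_\theta H(\hat\theta,\theta)
\leq2\E_{\tilde\theta}H(\hat\theta,\tilde\theta)+4\delta NL+4\delta BN^2L^2
\leq2\E_{\tilde\theta}H(\hat\theta,\tilde\theta)+8.$$
This proves (\ref{risk}).

\emph{Step 4: the remaining assertions.} The second sum in (\ref{split}) is also at most $4\sqrt S\,Z_1$, where $Z_1^2=\sum_j(\lambda_j+\tau)\bar r_j^2$. Thus $S\leq64(L/D)^2(Z+Z_1)^2$ on $\Omega$. We have $\E(X_j-\lambda_j)^4\leq3\lambda_j^2+\lambda_j$. If all $\lambda_j\geq x_j\geq J\tau^2$, it follows that
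$$\E Z_1^2\leq\sum_j\frac{6+4\tau^2}{\lambda_j}\leq10,$$
and the second term of (\ref{risk}) is not needed.

Finally, suppose that every block has at least $D/2$ vertices. An isoform then has at most $2L/D$ blocks. Given the isoform and the first block, the last vertex of a type with $\varepsilon_{|w|}\neq0$ ranges over fewer than $3D$ consecutive positions. These meet at most $8$ blocks, so $J\leq16IL/D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We use Assouad's method \citep{Tsybakov2009}, with biases that spread each change in abundance along its arm. For signs $s_1,\ldots,s_{I/2}$ and $0<\eta\leq1/2$, put
$$\theta_{2j-1}=(1+\eta s_j)/I,\qquad\theta_{2j}=(1-\eta s_j)/I,\qquad\phi_i=\ln(I\theta_i).$$
Then $|\phi_i|\leq\ln2$. Number the vertices of each arm $1,\ldots,m$, and continue the numbering into both anchors. Let $R(y)$ be $0$ for $y\leq\ell$, be $1$ for $y\geq m-\ell$, and be linear in between. Its slope is at most $2/m$. Set $\alpha=1$ and $\gamma=4$ on the anchors, and on arm $i$ set
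$$\alpha(u)=\exp\{-\phi_iR(u)\},\qquad\gamma(v)=4\exp[-\phi_i\{1-R(v+1-\bar l)\}].$$
Every fragment then has a bias in $[1,16]$.

The means of types inside an anchor do not depend on the signs. A type $w$ from $u$ to $v$ that meets arm $i$ has
$$\mu_w=\frac{4Nq(|w|)}I\,e^{\phi_i\zeta_w},\qquad\zeta_w=R(v+1-\bar l)-R(u).$$
This formula includes types with an end in an anchor, because $R(u)=0$ on the left anchor and $R(v+1-\bar l)=1$ on the right one. Since $|w|=v-u+1$, we have $|\zeta_w|\leq2\big||w|-\bar l\big|/m$. Also $|\zeta_w|\leq1$, so $\mu_w\leq8Nq(|w|)/I$.

Changing one sign changes $\phi_i$ on two arms, in each case by at most $3\eta$. At most $2m$ types of each length meet an arm. The two vectors of means therefore satisfy
$$\Delta(\mu,\mu')=\sum_w\Lambda(\mu'_w,\mu_w)\ln^2\frac{\mu'_w}{\mu_w}
\leq4m\cdot\frac{8N}I\cdot9\eta^2\cdot\frac{4\sigma^2}{m^2}
=\frac{1152N\eta^2\sigma^2}{Im}.$$
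Choose $\eta^2=\min\{1/4,\,Im/(2304N\sigma^2)\}$. By Pinsker's inequality, the two laws are within total variation $1/2$. If the signs are independent and uniform, every guess of $s_j$ is thus wrong with probability at least $1/4$.

The two possible values of $\theta_{2j}^{1/2}$ differ by at least $\eta/\sqrt I$. Guess $s_j$ by the value nearer to $\hat\theta_{2j}^{1/2}$. A wrong guess then implies a squared error of at least $\eta^2/(4I)$. The types inside the arms give
$$H(\hat\theta,\theta)\geq N(m-\ell)\sum_i\big(\hat\theta_i^{1/2}-\theta_i^{1/2}\big)^2,$$
so the average risk is at least $N(m-\ell)\eta^2/32$. Since $m-\ell\geq L/2$, the lower bound follows.

Without bias, the number $n_i$ of fragments inside arm $i$ is Poisson with mean $Nm'\theta_i$, where $m'=m+1-\bar l\geq L/2$. The estimate $\tilde\theta_i=n_i/(Nm')$ satisfies $\E(\tilde\theta_i^{1/2}-\theta_i^{1/2})^2\leq1/(Nm')$. Replacing $\tilde\theta$ by the nearest probability vector $\hat\theta$ in Hellinger distance at most doubles its distance from $\theta$. In this gene $H\leq NL\sum_i(\hat\theta_i^{1/2}-\theta_i^{1/2})^2$, so the risk is at most $4IL/m'\leq8I$.
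\end{proof}

\end{document}
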